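\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cond}{\textsc{Cond}}
\newcommand{\Test}{\textsc{Test}}
\newcommand{\Trial}{\textsc{Trial}}
\newcommand{\Min}{\textsc{Min}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lead}{Lead}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Nearly Optimal Estimation of the Euclidean\\ Minimum Spanning Tree using Conditional Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

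\begin{document}
\maketitle

\begin{abstract}
In the conditional sampling model, an algorithm reaches a set of $n$ points in $d$ dimensions by describing a region with a circuit and receiving a random input point of that region. Gouleakis, Tzamos and Zampetakis showed that $\tilde O(d^3\log^4 n/\eps^7)$ such queries suffice to estimate the weight of the Euclidean minimum spanning tree within a factor $1\pm\eps$.

We show that for every $d\ge2$ and $n^{-1/10}\le\eps\le1/2$ the query complexity of this problem is
\[
\tilde\Theta\left(\frac{\sqrt{\min\{d,\log n\}}\cdot\log n}{\eps^2}\right),
\]
where the hidden factors are polynomial in $\log\log n$ and $\log(1/\eps)$. In particular, $\tilde O(\log^{3/2}n/\eps^2)$ queries suffice in any dimension. Our algorithm also lowers the running time, circuit sizes included, from $\tilde O(d^5\log^6n/\eps^9)$ to $\tilde O(d\min\{d,\log n\}\log^3n/\eps^4)$. The lower bound holds for adaptive algorithms that condition on arbitrary sets and have unlimited time.
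\end{abstract}

\section{Introduction}

Suppose that a database holds a very large set $\X$ of points, and we want to know how much it would cost to connect them. Uniform samples say little about this, since a few remote points may account for most of the cost. A database, however, can usually do more than return a uniform record: it can return a random record among those that satisfy a predicate. Such a request is a \emph{conditional sample}. This kind of access was first studied in distribution testing \cite{CFGM13,CRS14}. Gouleakis, Tzamos and Zampetakis \cite{GTZ17} made it into a model of computation, in which the predicate is a circuit whose size is charged to the running time.

As they observed, one query can be answered with one pass over a stream, or with one broadcast and one aggregation in a parallel or distributed system. Each of these touches the whole dataset, so the number of queries is the first quantity to minimize. They proved that polylogarithmically many queries in $n$, and polynomially many in the dimension, are enough to estimate the weight of the minimum spanning tree (MST). This leaves a wide range of possibilities. Counting points takes only about $\log\log n$ queries, and one might hope that the MST is just as easy. It is also unclear whether the dimension should matter at all. In this paper we answer both questions with nearly matching upper and lower bounds.

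\subsection{Previous Work on Sublinear Algorithms}

\subsubsection{Conditional Sampling}

For $n$ points of $[\Delta]^d$ with $\Delta=\poly(n)$, the algorithm of \cite{GTZ17} estimates the MST weight within $1\pm\eps$, with failure probability $\delta$, using $\tilde O(d^3\log^4n/\eps^7)\cdot\log(1/\delta)$ queries and $\tilde O(d^5\log^6n/\eps^9)\cdot\log(1/\delta)$ time. It samples occupied cells of a randomly shifted grid and searches their connected components. We know of no later improvement in this model, and of no lower bound stated for the problem.

Support size estimation is much better understood. After the work of Acharya, Canonne and Kamath \cite{ACK15}, a result of Falahatgar et al.\ \cite{FJOPS16} gave an $O(\log\log n+1/\eps^2)$ upper bound, which Chakraborty, Kumar and Meel \cite{CKM23} showed to be nearly tight.

\subsubsection{Minimum Spanning Tree in Other Models}

Chazelle, Rubinfeld and Trevisan \cite{CRT05} reduced MST estimation to counting the components of threshold graphs by truncated local searches. Czumaj and Sohler \cite{CS09} carried this over to metric spaces, where they use $\tilde O(n)\cdot\poly(1/\eps)$ distance queries. We rely on their observation that components with many well separated points can be ignored. The same reduction underlies the streaming algorithms of Frahling, Indyk and Sohler \cite{FIS08} and of Chen et al.\ \cite{CCJLW23}.

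When the queries are restricted to simple shapes, the known bounds are polynomial in $n$. In fixed dimension, Czumaj et al.\ \cite{CEF05} use $\tilde O(\sqrt n)$ box emptiness and cone nearest neighbor queries. Driemel et al.\ \cite{DMOSW25} studied range counting queries in the plane, and Krivo\v{s}ija et al.\ \cite{KMMP26} recently showed that $\tilde\Theta(n^{(d-1)/(2d-1)})$ such queries are necessary and sufficient for fixed $d$ and $\eps$. The lower bounds of these two papers hide an expensive gadget among cheap line-like ones. Ours shares this outline, but it has to withstand all query sets and not only boxes.

\subsection{Our Contribution}

Throughout the paper we write $k=\min\{d,\log n\}$.

\subsubsection{A Faster Algorithm}

In Theorem~\ref{th:upper} we estimate the MST weight with
\[
\tilde O\big(\sqrt k\,\log n/\eps^2\big)\cdot\log(1/\delta)\ \text{ queries and }\ \tilde O\big(dk\log^3n/\eps^4\big)\cdot\log(1/\delta)\ \text{ time.}
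\]
Both bounds improve on \cite{GTZ17} in each of $d$, $\log n$ and $1/\eps$. The algorithm has three ingredients.
\begin{enumerate}[label=\alph*.,itemsep=0pt]
\item In place of grid cells we use a \emph{filter}: a random set with a small circuit, which samples distant points almost independently and whose boundary a short path rarely crosses (Section~\ref{s:filter}).
\item We count a component through its first point in a random order. The order is built so that a search from any other point tends to meet an earlier point quickly (Section~\ref{s:leaders}).
\item A search at relative resolution $\eta$ costs about $1/\eta$ queries, but refining it further affects only an $O(\eta)$ fraction of the weight. We exploit this with the multilevel Monte Carlo method \cite{Giles08}, so that most searches are coarse (Section~\ref{s:count}).
\end{enumerate}

\subsubsection{A Nearly Matching Lower Bound}

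In Theorem~\ref{th:lower} we prove that
\[
\Omega\big(\sqrt k\,\log n\cdot\log(1/\delta)/\eps^2\big)
\]
queries are necessary when $d\ge2$, $\Delta\ge n^3$ and $\eps,\delta\ge n^{-1/10}$. Thus, already in the plane, the MST needs exponentially more queries than the support size. The cost grows as $\sqrt d$ until $d$ reaches $\log n$, and then stops growing.

The hard inputs consist of random lines and of rare random clouds at $\Theta(\log n)$ scales. The clouds carry a constant fraction of the weight. Nevertheless, we show that \emph{every} set meets, in expectation, $\Omega(\sqrt k\log n)$ times as many lines as clouds. We then show that this single inequality limits what an adaptive algorithm can learn.

\section{Model and Preliminaries}

\paragraph{Notation} We write $\log$ for the base 2 logarithm and $\tilde O(N)$ for $O(N\log^{O(1)}N)$. Distances are Euclidean. A set is \emph{$r$-separated} if all its pairwise distances exceed $r$. The \emph{length} of a sequence of points is the sum of the distances between consecutive terms. An \emph{$(\eps,\delta)$-approximation} of $M$ is a value that lies in $[(1-\eps)M,(1+\eps)M]$ with probability at least $1-\delta$. We always assume that $\eps\le1/2$, that $\delta\le1/3$, and that $n$ exceeds a sufficiently large absolute constant.

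\subsection{The Conditional Sampling Model}

We use the model of \cite{GTZ17}. The input is a set $\X=\{x_1,\dots,x_n\}$ of distinct points of $[\Delta]^d$, where $\Delta=n^{O(1)}$ and $n$ is known. A query $\Cond(S)$ specifies a set $S\subseteq[\Delta]^d$ by a Boolean circuit and takes time linear in the size of that circuit. The answer is $(i,x_i)$ for a fresh uniformly random $x_i\in S\cap\X$, or $\bot$ if $S\cap\X$ is empty.

We describe our sets with real parameters. Section~\ref{s:final} shows that logarithmically many bits of precision are enough.

\subsection{Minimum Spanning Tree in Euclidean Space}

Let $M$ be the weight of the MST of $\X$. Let $G_r$ be the graph on $\X$ that joins points at distance at most $r$, and let $c(r)$ be its number of components. By Kruskal's algorithm, exactly $c(r)-1$ edges of the MST are longer than $r$. Hence
\begin{equation}\label{eq:integral}
M=\int_0^\infty (c(r)-1)\,dr .
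\end{equation}

Shortcutting an Euler tour shows that the MST of a set weighs at most twice as much as any tree on a superset. It also arranges $\X$ in a sequence of length at most $2M$. Cutting this sequence at the multiples of $\rho$ in arc length leaves at most $1+2M/\rho$ parts, which gives the following.

\begin{lemma}\label{l:pieces}
For $0<\rho\le M$, the set $\X$ can be partitioned into at most $3M/\rho$ sequences of length at most $\rho$, called \emph{$\rho$-pieces}. In particular, a $\rho$-separated subset of $\X$ has at most $3M/\rho$ points.
\end{lemma}

\section{Basic Primitives}

This section develops the two tools that the algorithm calls. Both need only pairwise independence. A \emph{random hash} on $\Z^m$ is the map $z\mapsto(\langle a,z\rangle+b)\bmod1$, with $(a,b)$ uniform in $[0,1)^{m+1}$. Its values at two distinct integer vectors are independent and uniform in $[0,1)$.

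\subsection{Point of Minimum Hash Value}\label{s:min}

We start from the descent procedure of \cite{GTZ17}. To find the first of $s$ points in a given total order, sample one of them, and then keep sampling among the points that precede the last sample. The $t$-th point of the order is sampled at some time with probability $1/t$, so the expected number of queries is at most $2+\ln s$.

When the order is given by a random hash $g$ on $\Z^d$, we can shrink the set first. Fix $S$ with $S\cap\X\neq\emptyset$, and let
\[
S_i=\{x\in S\cap\X: g(x)<2^{-i}\},\qquad 0\le i\le\lceil\log n\rceil .
\]
We find the largest $i^*$ with $S_{i^*}\ne\emptyset$ by binary search, using $O(\log\log n)$ queries, and run the descent on $S_{i^*}$.

To bound $|S_{i^*}|$, fix $i<\lceil\log n\rceil$ and put $\mu=\E|S_i|$ and $P=\Prob[S_{i+1}=\emptyset]$. Pairwise independence gives $\Var|S_i|\le\mu$ and, by Chebyshev's inequality, $P\le2/\mu$. By Cauchy--Schwarz,
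\[
\E\big[|S_i|\cdot\I[S_{i+1}=\emptyset]\big]\le\mu P+\sqrt{\mu P}\le4 .
\]
The last of the sets $S_i$ has expected size at most 1. So $\E|S_{i^*}|=O(\log n)$, and Jensen's inequality bounds the expected cost of the descent by $O(\log\log n)$.

\begin{lemma}\label{l:min}
Let $S$ be a set that meets $\X$, and let $g$ be a random hash independent of $S$. There is a procedure $\Min(S,g)$ that returns the minimizer of $g$ on $S\cap\X$ with $O(\log\log n)$ queries in expectation.
\end{lemma}

\subsection{Random Filters}\label{s:filter}

A filter has a \emph{radius} $r>0$ and a \emph{density} $p\in\{1/2,1/4,\dots\}$. We borrow the name from nearest neighbor search \cite{BDGL16}. The construction projects onto a shifted grid with a Gaussian matrix, as in \cite{DIIM04}. It then weights each cell by the product of squared sines that Kindler, O'Donnell, Rao and Wigderson \cite{KORW08} used to build spherical cubes.

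Let $m=\min\{d+1,\log(1/p)\}$ and $\sigma=16\sqrt{\log(2m)}$. Draw independently an $m\times d$ matrix $\Gamma$ of independent $N(0,\sigma^2/r^2)$ entries, a uniform $\theta\in[0,1)^m$, and a random hash $u$ on $\Z^m$. Define
\[
y(x)=\Gamma x+\theta,\qquad \psi(y)=\prod_{i=1}^m2\sin^2(\pi y_i),\qquad
F=\big\{x\in\reals^d: u(\lfloor y(x)\rfloor)<p\,\psi(y(x))\big\}.
\]
We have $p\psi\le p2^m\le1$, and $\psi$ has average 1 on every unit cell. The fractional part of $y(x)$ is uniform and independent of $\Gamma$. Therefore $\Prob[x\in F]=p$ for every $x$.

Now fix two points $x,x'$ at distance $tr$, and write $y=y(x)$, $y'=y(x')$ and $v=y'-y$. The vector $v$ has independent $N(0,\sigma^2t^2)$ coordinates and is independent of the fractional part of $y$.

\paragraph{Distant points.} Let $t>1$. Since $u$ is pairwise independent,
\begin{equation}\label{eq:pair}
\Prob[x,x'\in F]\le p^2\,\E[\psi(y)\psi(y')]+p\,\E\big[\psi(y)\,\I[\lfloor y\rfloor=\lfloor y'\rfloor]\big].
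\end{equation}
Use $2\sin^2(\pi y_i)=1-\cos(2\pi y_i)$ and average over $\theta$ first. This gives
\[
\E[\psi(y)\psi(y')]=\prod_{i=1}^m\E\Big[1+\tfrac12\cos(2\pi v_i)\Big]=\Big(1+\tfrac12e^{-2\pi^2\sigma^2t^2}\Big)^m\le\frac{17}{16}.
\]
The density of $v$ is at most $(32t)^{-m}$, so the second term of \eqref{eq:pair} is at most $p(32t)^{-m}$. If $m=\log(1/p)$, this is at most $p^2/16$.

If instead $m=d+1$, we sum the second term over the other points $x'$ of an $r$-separated set $A$ containing $x$. By comparing volumes, at most $(2^{i+2}+1)^d\le(5\cdot2^i)^d$ of them have $2^i<t\le2^{i+1}$. So the sum is at most $p\sum_{i\ge0}(5\cdot2^i)^d(32\cdot2^i)^{-d-1}\le p$. In both cases,
\[
\E|A\cap F|^2\le2p|A|+\tfrac98p^2|A|^2 .
\]

\paragraph{Nearby points.} Here $t$ is arbitrary, and we follow the calculation of \cite{KORW08}. Let $\phi(z)=\prod_i\sqrt2\sin(\pi z_i)$ on $[0,1]^m$, and $\phi=0$ elsewhere. This function is Lipschitz and $\|\phi\|_2=1$. Its partial derivatives are orthogonal in $L^2$, and each has norm $\pi$.

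Condition on $\Gamma$ and on the fractional part $z$ of $y$. Whether or not $y'$ lies in the cell of $y$, the probability that $x\in F$ and $x'\notin F$ is at most $p|\phi(z)^2-\phi(z+v)^2|$. By Cauchy--Schwarz, the integral of this bound over $z$ is at most
\[
2p\,\|\phi-\phi(\cdot+v)\|_2\le2p\,\|\langle v,\nabla\phi\rangle\|_2=2\pi p\|v\| .
\]
Since $\E\|v\|\le\sigma t\sqrt m$, we obtain $\Prob[x\in F,\ x'\notin F]\le2\pi\sigma\sqrt m\,pt$. Finally, if $F$ meets a sequence, then it contains either the first term or some term whose predecessor is outside $F$. A union bound gives the last part of the following lemma.

\begin{lemma}\label{l:filter}
Let $F$ be a filter of radius $r$ and density $p$, and let $m=\min\{d+1,\log(1/p)\}$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Every point belongs to $F$ with probability $p$.
\item For every finite $r$-separated set $A$, we have $\Var|A\cap F|\le2p|A|+p^2|A|^2/8$.
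\item A sequence of length at most $\rho$ meets $F$ with probability at most $p\big(1+O(\sqrt{m\log(2m)})\,\rho/r\big)$.
\end{enumerate}
\end{lemma}

\section{Euclidean Minimum Spanning Tree}

If $\eps<1/n$, we list all the points with $n$ queries and compute the MST directly, which is within the claimed bounds. So assume that $\eps\ge1/n$.

We first take any input point $x_0$ and compute $D=\max_{x\in\X}\|x-x_0\|$ by the descent of Section~\ref{s:min}, breaking ties lexicographically. This takes $O(\log n)$ expected queries. The graph $G_D$ is connected and $D\le M\le nD$. Set
\[
r_0=\frac{\eps D}{4n},\qquad L=\ln\frac{D}{r_0},\qquad J=\lceil\log(8/\eps)\rceil,\qquad K=J+\lceil\log(3L)\rceil .
\]
Thus $L=\Theta(\log n)$ and $K=\Theta(\log\log n+\log(1/\eps))$. By \eqref{eq:integral} and $c(r)\le n$,
\begin{equation}\label{eq:trunc}
(1-\eps/4)M+D\le\int_{r_0}^Dc(r)\,dr\le M+D .
\end{equation}
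The rest of this section estimates this integral.

\subsection{Recognizing the first point of a connected component}\label{s:leaders}

Fix $r\in[r_0,D]$. Representing a set by its first element in a random order is a standard device; see for instance \cite{Cohen97}. A uniformly random order would favor regions that contain many points. We want to favor regions that are expensive to search, and so we build the order from filters.

For $1\le h\le K$ and $0\le j\le J$, draw an independent filter $F_{h,j}$ of radius $2^{-j}r$ and density $2^{-h-j}$. Let $H_0=\reals^d$ and $H_h=\bigcup_jF_{h,j}$. The \emph{height} of a point is the largest $h$ for which it lies in $H_h$. Draw also an independent random hash $g$ on $\Z^d$. We write $x\prec x'$ if $x$ has the greater height, or if the heights are equal and $g(x)<g(x')$. Almost surely this is a total order.

Let $\Lead(\rho)$ consist of the first point of each component of $G_\rho$. This set is $\rho$-separated, has size $c(\rho)$, and shrinks as $\rho$ grows. Algorithm~\ref{alg:test} tests membership in $\Lead(r)$ at resolution $2^{-j}r$.

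\begin{algorithm}[ht]
\caption{$\Test(x,j)$, for $x\in\X$ and $0\le j\le J$.}\label{alg:test}
\begin{algorithmic}[1]
\State $\eta\gets2^{-j}$, \ $U\gets\{x\}$
\Loop
\State \textbf{if} $\Cond(\{z: z\prec x,\ \dist(z,U)\le\eta r\})\ne\bot$ \textbf{then reject}\label{ln:earlier}
\State \textbf{if} $|U|\ge2^{K+j}$ \textbf{then reject}\label{ln:cap}
\State $v\gets\Cond(\{z:\eta r<\dist(z,U)\le(1+\eta)r\})$\label{ln:grow}
\State \textbf{if} $v=\bot$ \textbf{then accept, else} $U\gets U\cup\{v\}$
\EndLoop
\end{algorithmic}
\end{algorithm}

The query in line~\ref{ln:grow} does not involve the order. For the analysis we may therefore draw in advance, for every $x$ and $j$, the \emph{search sequence} $v_1=x,v_2,\dots$ that this line would produce if the test never rejected. These sequences are independent of all filters and of $g$. Together with the order, they determine the set $A_j$ of points $x\in\X$ that $\Test(x,j)$ accepts. We put $A_{-1}=\emptyset$ and
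\[
e_{-1}(r)=c(r),\qquad e_j(r)=c(r)-c\big((1+2^{-j})r\big)+3\cdot2^{-K}M/r\quad(0\le j\le J).
\]

\begin{lemma}\label{l:correct}
For $-1\le j\le J$, we always have $A_j\subseteq\Lead(r)$ and $|\Lead(r)\setminus A_j|\le e_j(r)$. Moreover, $\int_{r_0}^De_j(r)\,dr\le2^{1-j}M$.
\end{lemma}

\begin{proof}
The case $j=-1$ follows from \eqref{eq:trunc}, so let $j\ge0$ and $\eta=2^{-j}$. At all times $U$ is $\eta r$-separated, and the set $V=\{z\in\X:\dist(z,U)\le\eta r\}$ lies in the component of $x$ in $G_{(1+\eta)r}$.

Suppose that the test accepts. A neighbor of $V$ in $G_r$ is within $(1+\eta)r$ of $U$, and so belongs to $V$, because line~\ref{ln:grow} returned $\bot$. Thus $V$ contains the component of $x$ in $G_r$. By line~\ref{ln:earlier}, no point of $V$ precedes $x$. Hence $x\in\Lead(r)$.

A point of $\Lead((1+\eta)r)$ can be rejected only in line~\ref{ln:cap}. In that case its component in $G_{(1+\eta)r}$ contains an $\eta r$-separated set of size $2^{K+j}$. The union of these sets over different components is still $\eta r$-separated. By Lemma~\ref{l:pieces}, there are at most $3\cdot2^{-K}M/r$ such components. This proves the bound on $|\Lead(r)\setminus A_j|$.

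Finally, \eqref{eq:integral} and a change of variables give
\[
\int_{r_0}^De_j(r)\,dr\le M-\frac M{1+\eta}+3\cdot2^{-K}LM\le2^{-j}M+2^{-J}M.\qedhere
\]
\end{proof}

Call $x\in\X$ a \emph{candidate} if it precedes every other input point within distance $r$. This can be checked with one query, and every point of $\Lead(r)$ is a candidate. We will test only candidates. The next lemma shows that their searches are short on average.

\begin{lemma}\label{l:cost}
Running $\Test(x,j)$ on all candidates $x$ takes $O(K^32^jM/r)$ queries in expectation.
\end{lemma}

\begin{proof}
Fix an $r$-piece $P$ and a height $h\in\{0,\dots,K\}$. The piece contains at most one candidate. Let $Y$ be the number of iterations of its test if this candidate exists and has height $h$, and let $Y=0$ otherwise. By Lemma~\ref{l:pieces}, it suffices to prove that $\E Y=O(K^22^j)$.

Each filter $F_{h,i}$ has $m\le2K$. So for $h\ge1$, Lemma~\ref{l:filter}(c) gives
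\begin{equation}\label{eq:height}
\Prob[P\cap H_h\neq\emptyset]\le\sum_{i=0}^J2^{-h-i}\big(1+O(K)2^i\big)=O(K^22^{-h}),
\end{equation}
and the final bound is trivial for $h=0$. If $P\cap H_h$ is empty, then $Y=0$.

Condition on $H_h$, on $g$ and on the search sequences, and suppose that $P\cap H_h\ne\emptyset$. A candidate of height $h$ in $P$ can only be the minimizer $x$ of $g$ on $P\cap H_h$. This point and its search sequence are now fixed, while the filters $F_{h',j}$ with $h'>h$ are still independent and have their original distribution.

Let $0\le a\le K-h$ and $s=2^{h+a+j+4}$. If $Y>s$, then the terms $v_1,\dots,v_s$ exist and, by line~\ref{ln:earlier}, none of them has height above $h$. In particular they avoid $F_{h+1,j},\dots,F_{h+a,j}$. These terms are $2^{-j}r$-separated, and each of the $a$ filters contains at least 16 of them in expectation. By Lemma~\ref{l:filter}(b) and Chebyshev's inequality, each filter misses all of them with probability at most $2/16+1/8=1/4$. So the conditional probability that $Y>2^{h+a+j+4}$ is at most $4^{-a}$. For $a>K-h$ it is zero, by line~\ref{ln:cap}.

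The conditional expectation of $Y$ is therefore at most $2^{h+j+4}(1+\sum_{a\ge0}2^a4^{-a})=O(2^{h+j})$. Multiplying by \eqref{eq:height} completes the proof.
\end{proof}

\subsection{Estimating the number of connected components across scales}\label{s:count}

Suppose that we have a guess $\widehat M\in[D,2nD]$ for $M$. Algorithm~\ref{alg:trial} picks a random scale and subsamples the candidates with one more filter. It then measures how the count changes between two consecutive resolutions.

\begin{algorithm}[ht]
\caption{$\Trial(j,\widehat M)$, for $0\le j\le J$.}\label{alg:trial}
\begin{algorithmic}[1]
\State Draw $r\in[r_0,D]$ with probability density $1/(Lr)$, and draw the order $\prec$ for this $r$.
\State Let $p$ be the power of two in $(r/(4\widehat M),\,r/(2\widehat M)]$.
\State Draw an independent filter $F$ of radius $r$ and density $p$. Set $Z\gets\emptyset$ and $C\gets\emptyset$.
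\While{$\Cond(\{z\in F:\dist(z,Z)>r\})$ returns a point $z$}
\State Add $z$ to $Z$, and find the $\prec$-first input point $x$ within distance $r$ of $z$.\label{ln:first}
\State If $x\in F$ and $x$ is a candidate, add $x$ to the set $C$.
\EndWhile
\State For $i\in\{j-1,j\}$, let $a_i$ be the number of $x\in C$ accepted by $\Test(x,i)$, where $a_{-1}=0$.
\State \Return $T_j=(Lr/p)(a_j-a_{j-1})$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:trial}
The output of $\Trial(j,\widehat M)$ satisfies
\[
\E T_j=\int_{r_0}^D\E\big[|A_j|-|A_{j-1}|\ \big|\ r\big]\,dr,\qquad
\E T_j^2\le48\cdot2^{-j}LM(M+\widehat M).
\]
The expected number of queries is $O\big(1+(M/\widehat M)(K^{3/2}\sqrt k+K^32^j)\big)$.
\end{lemma}

\begin{proof}
Let $x\in\Lead(r)\cap F$. When the loop ends, $x$ is within distance $r$ of some $z\in Z$. All input points within distance $r$ of $z$ lie in the component of $x$ in $G_r$, so line~\ref{ln:first} finds $x$. Thus $\Lead(r)\cap F\subseteq C\subseteq F$, and Lemma~\ref{l:correct} gives $a_i=|A_i\cap F|$. Given $r$, the filter $F$ is independent of the sets $A_i$. The formula for $\E T_j$ now follows from Lemma~\ref{l:filter}(a).

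Let $A$ be the symmetric difference of $A_j$ and $A_{j-1}$. Then $|T_j|\le(Lr/p)|A\cap F|$. The set $A$ is $r$-separated, so $r|A|\le3M$. By Lemma~\ref{l:filter}(a) and (b),
\[
\E[T_j^2\mid r,A]\le2L^2r|A|\,\big(r/p+r|A|\big)\le8L^2r|A|\,(\widehat M+M).
\]
By Lemma~\ref{l:correct}, $|A|\le e_j(r)+e_{j-1}(r)$, and the integral of this bound is at most $6\cdot2^{-j}M$. Integrating against $1/(Lr)$ proves the bound on the second moment.

It remains to count queries, for which we fix $r$. Since $\log(1/p)=O(\log n)$, the filter $F$ has $m=O(k)$ and $\log(2m)=O(K)$. Each $r$-piece contains at most one point of $Z$, and contains none unless it meets $F$. Lemmas~\ref{l:pieces} and~\ref{l:filter}(c) give
\[
\E|Z|\le(3M/r)\cdot O\big(p\sqrt{kK}\big)=O\big(\sqrt{kK}\,M/\widehat M\big).
\]
To implement line~\ref{ln:first}, let $S$ be the closed ball of radius $r$ around $z$. We find the largest $h$ with $S\cap H_h\cap\X\ne\emptyset$ using at most $K$ queries, and call $\Min(S\cap H_h,g)$. The hash $g$ is independent of $Z$ and of the filters. So by Lemma~\ref{l:min}, each point of $Z$ costs $O(K)$ expected queries.

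Finally, each candidate lies in $F$ with probability $p$, independently of the order and of the search sequences. By Lemma~\ref{l:cost}, the tests take $O(pK^32^jM/r)=O(K^32^jM/\widehat M)$ expected queries.
\end{proof}

For each $j\in\{0,\dots,J\}$, let $\overline T_j$ be the average of $\lceil48000\cdot2^{-j}KL/\eps^2\rceil$ independent trials. Our estimator is
\[
\widetilde M=\sum_{j=0}^J\overline T_j-D .
\]
The distribution of $A_j$ given $r$ is the same in trials $j$ and $j+1$, so the expectations telescope to $\int_{r_0}^D\E[|A_J|\mid r]\,dr$. By Lemma~\ref{l:correct}, this is smaller than the integral in \eqref{eq:trunc} by an amount between $0$ and $2^{1-J}M\le\eps M/4$. Summing the variances and the costs in Lemma~\ref{l:trial} over the $J+1\le K$ levels, we obtain the following.

\begin{lemma}\label{l:estimate}
For every guess $\widehat M\in[D,2nD]$,
\[
(1-\eps/2)M\le\E\widetilde M\le M\qquad\text{and}\qquad\Var\widetilde M\le\eps^2M(M+\widehat M)/1000 .
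\]
Computing $\widetilde M$ takes $O\big((1+M/\widehat M)K^5\sqrt k\,L/\eps^2\big)$ queries in expectation.
\end{lemma}

\subsection{Finding a good guess and bounding the running time}\label{s:final}

\paragraph{The guess.} To compare $M$ with a guess $\widehat M$, we run the estimator with accuracy parameter $1/2$. We allow it ten times the expected number of queries that Lemma~\ref{l:estimate} guarantees when $M\le\widehat M$. We answer ``high'' if this budget is exceeded or if $\widetilde M\ge\widehat M$, and ``low'' otherwise.

If $M\ge2\widehat M$, the answer ``low'' requires $\widetilde M$ to deviate from its mean by $M/4$, which has probability below $0.01$. If $M\le\widehat M/2$, the answer ``high'' requires an exceeded budget or a deviation of $\widehat M/2$, which has probability below $0.11$. We take the majority of $O(K)$ repetitions, and use these comparisons in a binary search over the guesses $2^iD$ with $0\le i\le\lceil\log n\rceil$. With probability at least $0.95$, all $O(K)$ steps maintain indices $i<i'$ with $2^{i-1}D<M<2^{i'+1}D$. When $i'=i+1$, the guess $\widehat M=2^iD$ satisfies $\widehat M/2<M<4\widehat M$.

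With this guess we run the estimator with accuracy $\eps$. By Chebyshev's inequality, $|\widetilde M-M|\le\eps M$ except with probability $0.012$. We abort this run, and also the computation of $D$, at twenty times the bound on its expected cost. Altogether we fail with probability less than $1/5$, and we make at most
\[
q=O\big(K^7\sqrt k\,\log n/\eps^2\big)
\]
queries in the worst case.

\paragraph{Precision.} The answers of the oracle depend only on the values of our circuits at input points. These values, and the choice of $p$, are determined by $\poly(n)$ comparisons of the following kinds:
\begin{itemize}[itemsep=0pt]
\item a coordinate of $y(x)$, modulo 1, against $0$ and $1$;
\item a hash value against $0$, $1$, a threshold independent of it, or another hash value;
\item a fixed multiple of $r$ against a distance between input points, or $r/\widehat M$ against a power of two.
\end{itemize}
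In each comparison the first quantity has density at most $\poly(nd\Delta)$ given the second. Hence, with probability $1-O(1/n)$, all comparisons have margin at least $1/\poly(nd\Delta)$ and all matrix entries are at most $\poly(nd\Delta)$ in absolute value. On this event, computing with $b=O(\log(nd\Delta))$ bits changes none of them. The resulting error in $\widetilde M$ can be made smaller than $\eps M/100$, which the slack in the bounds above absorbs.

\paragraph{Running time.} Arithmetic and elementary functions on $b$ bits take $\tilde O(b)$ time and circuit size \cite{Brent76}. So a filter can be generated and evaluated at cost $\tilde O(kdb)$, and a distance or the hash $g$ costs $\tilde O(db)$. Each query involves $O(K^2)$ filters and at most $q$ stored points, so its circuit has size $\tilde O(qdb)$. The total time is $\tilde O(q^2db)$.

Taking the median of $O(\log(1/\delta))$ independent runs proves our first theorem.

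\begin{theorem}\label{th:upper}
Let $k=\min\{d,\log n\}$. An $(\eps,\delta)$-approximation of the weight of the Euclidean minimum spanning tree of $n$ points of $[\Delta]^d$ can be computed with
\[
O\left(\frac{\sqrt k\,\log n}{\eps^2}\cdot\log^7\Big(\frac{\log n}{\eps}\Big)\cdot\log\frac1\delta\right)
\]
conditional queries, in time $\tilde O(dk\log^3n/\eps^4)\cdot\log(1/\delta)$.
\end{theorem}

\section{A Lower Bound on the Number of Queries}

In this section we assume that $d\ge2$, $\Delta\ge n^3$ and $\eps,\delta\ge n^{-1/10}$. The auxiliary notation of the previous two sections is no longer in force. We work in $m=\min\{d,\lfloor(\log n)/80\rfloor\}=\Theta(k)$ dimensions and keep any other coordinates constant. Note that $m\ge2$. Set
\[
w=\lfloor n^{1/(20m)}\rfloor,\quad W=w^m,\quad I=\lfloor(\log W)/8\rfloor,\quad R=w2^I,\quad \ell=mR,\quad \gamma=\frac1{I\sqrt m}.
\]
Then $w\ge16$ and $n^{3/80}\le W\le n^{1/20}$, so that $1/\gamma=\Theta(\sqrt k\log n)$. From $2^m\le W^{1/4}$, $w\le W^{1/2}$, $2^I\le W^{1/8}$ and $m\le W^{1/8}$ we get
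\begin{equation}\label{eq:param}
2^m\ell\le W .
\end{equation}

\subsection{Lines and clouds}

We define two kinds of random subsets of the torus $\mathbb T=(\reals/R\Z)^m$.
\begin{itemize}[itemsep=0pt]
\item A \emph{line} is the set $\{z+tv:t=0,\dots,\ell-1\}$, where $z$ is uniform in $\mathbb T$ and $v$ is an independent vector of independent $N(0,1/m)$ coordinates.
\item For a \emph{scale} $s\in\{1,2,4,\dots,2^{I-1}\}$, tile $\mathbb T$ with the grid of cubes of side $ws$ that has a corner at the origin. An \emph{$s$-cloud} consists of $W$ independent uniform points in one uniformly chosen cube.
\end{itemize}
For every line, our inputs will contain on average $\lambda_s=\gamma\ell/(Ws)$ clouds of scale $s$. By \eqref{eq:param}, $\Lambda=\sum_s\lambda_s\le\gamma=o(1)$. Also
\begin{equation}\label{eq:balance}
\sum_s\lambda_s\cdot Ws\sqrt m=\ell .
\end{equation}
Together with the next lemma, this says that the clouds, although rare, weigh about as much as the lines.

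\begin{lemma}\label{l:cloud}
The expected MST weight of $W$ independent uniform points in a cube of side $ws$ in $\reals^m$ is between $Ws\sqrt m/30$ and $3Ws\sqrt m$.
\end{lemma}

\begin{proof}
Divide the cube into $W$ subcubes of side $s$. Connect their centers by a tree of weight at most $Ws$, and join each point to the center of its subcube by an edge of length at most $s\sqrt m/2$. Doubling the total gives the upper bound.

A ball of radius $\rho=s\sqrt m/10$ has volume at most $(\rho\sqrt{2\pi e/m})^m\le s^m/4$, while the cube has volume $Ws^m$. So each point, with probability at least $3/4$, has no other point within distance $\rho$. The MST weighs at least half the sum of the nearest neighbor distances, which gives the lower bound.
\end{proof}

The next lemma is the heart of the argument. It says that no set, even one that mixes many scales, can meet the clouds while avoiding the lines. We use the classical second moment, or energy, method for hitting probabilities (see, e.g., \cite{MP10}). The point is to show that the different scales contribute almost orthogonally to the energy.

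\begin{lemma}\label{l:dominate}
There is an absolute constant $C_0$ such that, for every measurable $S\subseteq\mathbb T$,
\[
\sum_s\lambda_s\,\Prob[\text{an $s$-cloud meets }S]\le C_0\,\gamma\,\Prob[\text{a line meets }S].
\]
\end{lemma}

\begin{proof}
For a cube $Q$ of the tiling at scale $s$, let $\alpha_Q$ be the fraction of its volume that lies in $S$. Define $f_s=\I_S/\max\{1,W\alpha_Q\}$ on $Q$. Then $0\le f_s\le1$, and the average of $f_s$ on $Q$ is $\min\{\alpha_Q,1/W\}$. In particular $\int_Qf_s\le s^m$. Let $a_s$ be the average of $f_s$ on $\mathbb T$, and put
\[
f=\sum_sf_s/s,\qquad\mu_s=a_s/s,\qquad\mu=\sum_s\mu_s .
\]
A cloud in $Q$ meets $S$ with probability at most $\min\{W\alpha_Q,1\}$. So an $s$-cloud meets $S$ with probability at most $Wa_s$, and the left side of the lemma is at most $\gamma\ell\mu$. We may assume that $\mu>0$, and we must show that a line meets $S$ with probability $\Omega(\ell\mu)$.

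For a real function $h\in L^2(\mathbb T)$ and real $t\ge0$, and with $z,v$ as in the definition of a line, let
\begin{equation}\label{eq:fourier}
\|h\|_{(t)}^2=\E[h(z)h(z+tv)]=\sum_{\xi\in\Z^m}|\hat h(\xi)|^2\exp\Big(-\frac{2\pi^2t^2\|\xi\|^2}{mR^2}\Big).
\end{equation}
The Fourier expansion shows that $\|\cdot\|_{(t)}$ is a norm.

\emph{One scale.} We claim that for all $t>0$,
\begin{equation}\label{eq:onescale}
\|f_s\|_{(t)}^2\le a_s\big(16\min\{1,s^2/t^2\}+1/\ell\big).
\end{equation}
Let $\varphi$ be the density of $N(0,t^2/m)$. On an interval, $\sup\varphi$ is at most the average of $\varphi$ plus the integral of $|\varphi'|$. So over any tiling of $\reals$ by intervals of length $ws$, these suprema sum to at most $1/(ws)+2\varphi(0)\le1/(ws)+\sqrt m/t$. Extend $f_s$ periodically to $\reals^m$, and bound the density of $z+tv$, for fixed $z$, by its supremum on each cube. Since $\int_Qf_s\le s^m$, this gives $\E_vf_s(z+tv)\le(1/w+s\sqrt m/t)^m$. Hence
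\begin{equation}\label{eq:sup}
\|f_s\|_{(t)}^2\le a_s\big(1/w+s\sqrt m/t\big)^m .
\end{equation}
Let $t_0=4s\sqrt m$. For $t\ge t_0$, we use \eqref{eq:param} and $m\ge2$ to bound the power in \eqref{eq:sup} by
\[
\frac{2^m}W+\Big(\frac{2s\sqrt m}t\Big)^m\le\frac1\ell+\frac{4ms^2}{t^2}\,2^{2-m}\le\frac1\ell+\frac{8s^2}{t^2}.
\]
For $t<t_0$, put $\vartheta=t^2/t_0^2$. We have $\|f_s\|_{(0)}^2\le a_s$, and \eqref{eq:sup} gives $\|f_s\|_{(t_0)}^2\le a_s(5/16)^m\le a_se^{-m}$. H\"older's inequality, applied to the sum in \eqref{eq:fourier}, yields
\[
\|f_s\|_{(t)}^2\le\|f_s\|_{(0)}^{2(1-\vartheta)}\,\|f_s\|_{(t_0)}^{2\vartheta}\le a_se^{-m\vartheta}=a_se^{-t^2/(16s^2)} .
\]
Since $e^{-x}\le\min\{1,1/x\}$, this proves \eqref{eq:onescale}.

\emph{All scales.} Let $\omega(s,t)=\min\{s/t,t/s\}^{1/2}$. The scales are powers of two, so $\sum_s\omega(s,t)=O(1)$ for every $t>0$, and $\sum_s1/s\le2$. By the triangle inequality and \eqref{eq:onescale},
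\[
\|f\|_{(t)}\le\frac4{\sqrt t}\sum_s\sqrt{\mu_s}\,\omega(s,t)+\frac1{\sqrt\ell}\sum_s\sqrt{\mu_s/s}.
\]
Applying Cauchy--Schwarz to each sum gives
\[
\|f\|_{(t)}^2=O\Big(\sum_s\mu_s\frac{\omega(s,t)}t+\frac\mu\ell\Big).
\]
Similarly, $\|f\|_{(0)}^2\le(\sum_s\sqrt{\mu_s/s})^2\le2\mu$. For each $s$, summing over the positive integers $t$,
\[
\sum_{t\ge1}\frac{\omega(s,t)}t=\sum_{t\le s}(st)^{-1/2}+\sum_{t>s}s^{1/2}t^{-3/2}\le4 .
\]
It follows that $\sum_{t=0}^{\ell-1}\|f\|_{(t)}^2=O(\mu)$.

\emph{Second moment.} Let $Y=\sum_{t=0}^{\ell-1}f(z+tv)$. Each $z+tv$ is uniform and independent of $v$. So $\E Y=\ell\mu$ and $\E Y^2\le2\ell\sum_{t=0}^{\ell-1}\|f\|_{(t)}^2=O(\ell\mu)$. Since $f$ vanishes outside $S$, the line meets $S$ with probability at least $\Prob[Y>0]\ge(\E Y)^2/\E Y^2=\Omega(\ell\mu)$.
\end{proof}

\subsection{The two input distributions}

Let $\beta=20000\,\eps$. We define a random \emph{block} in each of two cases $\chi\in\{0,1\}$. Draw a Poisson number of lines with mean 1. For each scale $s$, draw a Poisson number of $s$-clouds with mean $(1+\chi\beta)\lambda_s$. All these choices are independent. Identify $\mathbb T$ with $[-R/2,R/2)^m$, and fold it onto $[0,R/2]^m$ by taking absolute values of the coordinates. Folding does not increase distances, and it is an isometry on each cube of each tiling. Finally, add the two \emph{anchors} $\pm\ell e_1$, where $e_1$ is the first basis vector. The whole block lies in the ball of radius $\ell$ around the origin.

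The \emph{core} consists of $B=\lceil\sqrt n\rceil$ independent blocks, of which the $i$-th is translated by $5\ell ie_1$. Let $\tau_\chi$ be its expected MST weight in case $\chi$.

\begin{lemma}\label{l:gap}
We have $\tau_0\le13\ell B$ and $\tau_1\ge\tau_0+100\eps\ell B$. In case $\chi$, the MST weight of the core is within $\eps\ell B/2$ of $\tau_\chi$ with probability $1-O(n^{-1/5})$. The expected number of points in the core is $O(n^{11/20})$.
\end{lemma}

\begin{proof}
Distances within a block are at most $2\ell$. Distances between blocks are at least $3\ell$, with equality for the facing anchors of consecutive blocks. So the weight of the core is $3\ell(B-1)$ plus the sum of the weights of the blocks.

In case 0, connect the two anchors, span each line and each cloud, and attach each of them to an anchor. Spanning a line costs at most $\ell\,\E\|v\|\le\ell$ in expectation. By Lemma~\ref{l:cloud} and \eqref{eq:balance}, the expected weight of a block is at most $2\ell+\ell+3\ell+2\ell(1+\Lambda)\le10\ell$. Hence $\tau_0\le13\ell B$.

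A block of case 1 is obtained from a block of case 0 by adding an independent Poisson number of clouds with mean $\beta\Lambda=o(1)$, each of which has scale $s$ with probability $\lambda_s/\Lambda$. If no cloud is added, the weight is unchanged. With probability at least $\beta\Lambda/2$, some cloud is added. The new block then weighs at least half as much as the first added cloud, whose expected weight is at least $\ell/(30\Lambda)$ by Lemma~\ref{l:cloud} and \eqref{eq:balance}. So the expected weight of a block grows by at least
\[
\frac{\beta\Lambda}2\Big(\frac\ell{60\Lambda}-10\ell\Big)\ge\frac{\beta\ell}{200}=100\eps\ell .
\]

In both cases a block has at most $2+WN$ points, where $N$ is Poisson with mean at most 2. So the core has $O(BW)=O(n^{11/20})$ points in expectation, and the weight of a block has variance $O(\ell^2W^2)$. By Chebyshev's inequality, a deviation of $\eps\ell B/2$ has probability $O(W^2/(\eps^2B))=O(n^{-1/5})$.
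\end{proof}

We now turn the core into an input with exactly $n$ grid points. Round it to the lattice $n^{-2}\Z^m$, merging equal points, and call the result $\X_0$. Let $P$ consist of the $n$ lattice points that immediately precede the leftmost anchor in direction $e_1$. It is disjoint from $\X_0$. The input $\X$ is obtained from $\X^+=\X_0\cup P$ by deleting a uniformly random subset of $P$ of size $|\X_0|$, and its points are indexed in uniformly random order. With probability $O(n^{-9/20})$ the core has more than $n$ points; we then take $\X=P$ and count the outcome as a failure. After scaling by $n^2$ and translating, $\X$ lies in $[n^3]^m$. We keep the unscaled units below.

Barring failure, $\X$ arises from the core and some copies of an anchor, at most $2n$ points in all, by moving each point a distance of at most $1/n$. This changes the MST weight by at most 4. So, with probability $1-O(n^{-1/5})$, the weight of $\X$ is within $\eps\ell B$ of $\tau_\chi$. By Lemma~\ref{l:gap} and $\eps\le1/2$,
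\[
(1+\eps)(\tau_0+\eps\ell B)<\tau_0+20\eps\ell B<(1-\eps)(\tau_1-\eps\ell B).
\]
Thus an $(\eps,\delta)$-approximation algorithm determines $\chi$ with error probability $\delta+O(n^{-1/5})$ in each case.

\subsection{The information gained by adaptive queries}

Consider such an algorithm, and suppose that it makes at most $q$ queries. We may assume that $q\le n^{1/4}$, since the bound we are proving is smaller than that.

\paragraph{Removing the deletions.} We may answer a query by listing the query set in a fresh uniformly random order and returning its first input point. We may also assign the indices lazily, giving each newly seen point a uniformly random unused index in $[n]$. Run the algorithm in this way on both $\X$ and $\X^+$, with the same randomness and for at most $q$ queries. The two runs agree unless the run on $\X^+$ returns a deleted point. Given the core, the deleted set is independent of that run, so this has probability $O(q\,n^{11/20}/n)=O(n^{-1/5})$. Hence the run on $\X^+$ determines $\chi$ with error probability at most $\delta'=1.1\delta$ in each case. From now on we study this run.

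\paragraph{Simulating the oracle.} An \emph{object} is a possible rounded line or rounded cloud of a given block, labeled with its kind. There are finitely many objects. By the splitting property of the Poisson distribution, the numbers $N_O$ of copies of the objects $O$ in the core are independent Poisson variables. Let $\nu(O)$ be the mean of $N_O$ in case 0. In case 1 the means of the clouds are multiplied by $1+\beta$, and those of the lines are unchanged.

For a set $V$ of lattice points, let $\nu_{\rm line}(V)$ and $\nu_{\rm cloud}(V)$ be the sums of $\nu(O)$ over the lines and over the clouds that meet $V$. Applying Lemma~\ref{l:dominate} in each block to the preimage of $V$ in $\mathbb T$, we get
\begin{equation}\label{eq:nu}
\nu_{\rm cloud}(V)\le C_0\gamma\,\nu_{\rm line}(V)\qquad\text{for every }V.
\end{equation}
The lines of one block have total mean 1. So $\nu(O)\le1$ for every line $O$, and $\nu_{\rm line}(\{x\})\le1$ for every point $x$.

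To answer a query, we go through its points $x$ in the chosen random order. If $x$ is an anchor or lies in $P$, we return it. Otherwise we read, one at a time and in a fixed order, the variables $N_O$ of the objects that contain $x$. We return $x$ as soon as one of them is positive. If all are zero, we mark $x$ as \emph{vacant} and go on to the next point. When no point is left, we return $\bot$. This simulates the oracle for $\X^+$ exactly, and each query reads at most one positive variable.

\paragraph{Few clouds are examined.} Let $\E_0$ denote expectation in case 0. Whether $N_O$ is ever read does not depend on its value. Since $1-e^{-\nu}\ge\nu/2$ for $0\le\nu\le1$,
\[
q\ge\E_0\sum_{\text{lines $O$ read}}\I[N_O>0]=\E_0\sum_{\text{lines $O$ read}}\big(1-e^{-\nu(O)}\big)\ge\frac12\,\E_0\sum_{\text{lines $O$ read}}\nu(O).
\]
Let $V$ be the final set of vacant points. Every object that meets $V$ has been read, so $\E_0\,\nu_{\rm line}(V)\le2q$. Conversely, every object that has been read meets the set $V'$ formed by $V$ and the at most $q$ returned points. Inequality \eqref{eq:nu} holds for all sets, and so it applies to the random set $V'$. This gives
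\begin{equation}\label{eq:few}
\E_0\sum_{\text{clouds $O$ read}}\nu(O)\le C_0\gamma\,\E_0\,\nu_{\rm line}(V')\le3C_0\gamma q .
\end{equation}

\paragraph{Divergence.} Let the transcript consist of the randomness of the algorithm and of the simulation, together with the values read, each recorded the first time it is read. We bound the Kullback--Leibler divergence $\mathrm{KL}$ of its law in case 0 from its law in case 1 by the chain rule, as is customary for adaptive sampling (see, e.g., \cite{LS20}). A line contributes nothing. A cloud $O$ contributes the divergence between Poisson laws with means $\nu(O)$ and $(1+\beta)\nu(O)$, which is $\nu(O)(\beta-\ln(1+\beta))\le\nu(O)\beta^2/2$. By \eqref{eq:few},
\[
\mathrm{KL}\le\tfrac32C_0\beta^2\gamma q=O(\eps^2\gamma q).
\]
On the other hand, the transcript determines the guess for $\chi$, which errs with probability at most $\delta'<0.37$ in each case. By the data processing inequality,
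\[
\mathrm{KL}\ge(1-2\delta')\ln\frac{1-\delta'}{\delta'}=\Omega(\log(1/\delta)).
\]
Since $1/\gamma=\Theta(\sqrt k\log n)$, we have proved our second theorem.

\begin{theorem}\label{th:lower}
Let $n$ be sufficiently large, $d\ge2$, $\Delta\ge n^3$, $n^{-1/10}\le\eps\le1/2$ and $n^{-1/10}\le\delta\le1/3$. Every algorithm that computes an $(\eps,\delta)$-approximation of the weight of the Euclidean minimum spanning tree of $n$ points of $[\Delta]^d$ makes
\[
\Omega\left(\frac{\sqrt{\min\{d,\log n\}}\cdot\log n}{\eps^2}\cdot\log\frac1\delta\right)
\]
conditional queries in the worst case. This holds even if the algorithm is adaptive, may query arbitrary sets, and has unlimited time.
\end{theorem}

\section{Conclusions and Future Directions}

Theorems~\ref{th:upper} and~\ref{th:lower} determine the number of conditional samples needed to estimate the Euclidean MST weight, up to a factor polynomial in $\log\log n$ and $\log(1/\eps)$. They also show that, up to the same factor, small circuits are as useful for this problem as arbitrary query sets.

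We have not tried to optimize that factor, and we do not know whether it can be removed. The running time is a second open question: our circuits store all the points visited by a search, and a more compact description might bring the dependence on the accuracy down to $1/\eps^2$. Finally, the argument from \eqref{eq:nu} onward uses no geometry, so it may give conditional sampling lower bounds for other problems as well.

\end{document}
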